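\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathcal E}
\newcommand{\D}{\mathcal D}
\newcommand{\N}{\mathcal N}
\newcommand{\I}{\mathcal I}
\newcommand{\Li}{\mathcal L}
\newcommand{\Hb}{\mathcal H}
\newcommand{\Sh}{\mathsf S}
\newcommand{\w}{\mathsf w}
\newcommand{\vv}{\mathsf v}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tmix}{\tau_{\mathrm{mix}}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
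\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pen}{pen}

\title{Almost Linear Mixing of Glauber Dynamics on $G(n,d/n)$\\ with $(1+o_d(1))\,d/\log d$ Colors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the mixing exponent of Glauber dynamics for proper $q$-colorings of $G(n,d/n)$ whenever $q$ is a sufficiently large constant and $d$ is a constant with $0<d\le q(\log q-15\log\log q)$. With probability $1-o(1)$ over the graph, the chain mixes from every initial coloring in $n^{1+o(1)}$ steps. For large $d$, the condition allows $q=(1+o_d(1))d/\log d$, which is the shattering threshold to leading order. This improves both the color range $q\ge d+d^{1/2+\varepsilon}$ and the mixing time $n^{2+o_d(1)}$ obtained by Schiller \cite{Sch}.

We prove a log-Sobolev inequality. Our main technical contribution is a penalized minimization argument that derives it from a Bochner inequality, using only instances in which each free vertex has few pinned neighbors. We establish the Bochner inequality on the low-degree part of the graph by charging nearly frozen vertices to second differences that can be found by a local exploration. The high-degree vertices are then added scale by scale.
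\end{abstract}

\tableofcontents

\section{Introduction}

A basic question about a random constraint satisfaction problem is whether its solutions can be sampled as quickly as one of them can be found. We consider this question for proper $q$-colorings and for \emph{Glauber dynamics}, the Markov chain that repeatedly picks a uniform vertex and gives it a uniform color not used by its neighbors.

On graphs of maximum degree $\Delta$, Jerrum \cite{Jer} proved rapid mixing for $q>2\Delta$, and Mizgerd \cite{Miz} recently reached the optimal range $q\ge\Delta+2$. Such results do not cover any fixed $q$ on the Erd\H os--R\'enyi graph $G(n,d/n)$, whose degrees are unbounded. On the other hand, a greedy algorithm colors this graph in linear time with about $d/\log d$ colors. The same scale limits every local chain. Achlioptas and Coja-Oghlan \cite{AC} showed that, for large $q$ and $(1+\varepsilon)q\log q\le d\le(2-\varepsilon)q\log q$, the colorings \emph{shatter} into well-separated clusters, so that Glauber dynamics is reducible.

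Mossel and Sly \cite{MS} gave the first polynomial mixing bound on $G(n,d/n)$ for a constant number of colors. Efthymiou \cite{Eft} made this number linear in $d$, and Efthymiou, Hayes, \v Stefankovi\v c and Vigoda \cite{EHSV} lowered it to about $1.763d$. For large $d$, Li and Yang \cite{LY} proved polynomial mixing for $q\ge(1+\varepsilon)d$. Schiller \cite{Sch} obtained mixing time $n^{2+O_\varepsilon(d^{-\varepsilon}\log q)}$ for $q\ge d+d^{1/2+\varepsilon}$. These results approach the tree uniqueness threshold $q\approx d$.

Near the shattering threshold, Anastos and Frieze \cite{AF} proved that the chain is irreducible for $q\ge(1+o_d(1))d/\log d$. Galanis and Zhang \cite{GZ} designed a sampler based on edge insertions for large $d$ and $q\ge d/\log d$. It has expected running time at most $n^{8/5}$ and error $n^{-\omega(1)}$. We show that, at the same leading-order number of colors, Glauber dynamics itself samples in almost linear time.

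\subsection{Main result}

Let $\mu$ be the uniform measure on the proper $q$-colorings of $G$, let $P_{\mathrm{GD}}$ be the transition matrix of Glauber dynamics, and let $\tmix(\delta)$ be the least $T$ with $\max_\sigma\|P_{\mathrm{GD}}^T(\sigma,\cdot)-\mu\|_{\mathrm{TV}}\le\delta$. Logarithms are natural.

\begin{theorem}[Main theorem]\label{thm:main}
There is an absolute constant $q_0$ such that, for every fixed integer $q\ge q_0$ and every fixed
\[
0<d\le q(\log q-15\log\log q),
\]
there is a sequence $\zeta_n\to0$ with the following property. With probability $1-o(1)$, the graph $G\sim G(n,d/n)$ is $q$-colorable,
\[
\Ent_\mu(f^2)\le n^{1+\zeta_n}\ip f{(I-P_{\mathrm{GD}})f}_\mu\quad\text{for all }f,
\]
and
\[
\tmix(\delta)\le n^{1+\zeta_n}\bigl(1+\log(1/\delta)\bigr)\quad\text{for all }0<\delta<1.
\]
\end{theorem}

For large $d$, the hypothesis holds for every $q\ge d/(\log d-16\log\log d)$. By \cite{AC}, the leading term $q\log q$ cannot be increased. The exponent $1$ is optimal too, since an isolated vertex already forces $\tmix(1/4)=\Omega(n)$. Some correction $\zeta_n$ is necessary, because high-degree vertices give the lower bound $n^{1+\Omega(1/\log\log n)}$; see \cite{MS}. We do not obtain this rate for $\zeta_n$, and we have not optimized $q_0$ or the constant $15$.

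\subsection{Technical overview}

We set aside a sparse set of \emph{hubs}, which contains all vertices of high degree and all short cycles. The proof has three ingredients.
\begin{enumerate}
\item \textbf{A Bochner inequality away from hubs.} The square of the generator consists of diagonal terms, squared second differences, and an adjacency quadratic form for each color \cite{Haq}. The second differences are discarded in \cite{Haq,Sch}. We keep them, and use them to pay for vertices with few available colors and for vertices that compete for a color with too many neighbors. The rest of the quadratic form is controlled by the edge discrepancy of $G$.
\item \textbf{From Bochner to log-Sobolev.} A spectral gap alone gives a quadratic mixing time. We obtain a log-Sobolev inequality by minimizing the log-Sobolev functional jointly over functions and pinnings, with a penalty on the pinned set.
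\item \textbf{Adding the hubs.} The Bochner inequality also implies decay of the maximal correlation between distant sets of any size. We show that this decay and the log-Sobolev inequality persist when well-separated clusters of hubs are unpinned. Repeating this over $O(\log\log\log n)$ scales costs a factor $n^{o(1)}$.
\end{enumerate}

\paragraph{The penalized minimization.}
The usual route to entropy inequalities, through spectral independence \cite{CLV}, requires estimates under all pinnings. For $q<d$, a pinning can disconnect the state space, so we must avoid dense pinnings. Our penalty charges a small price for each pinned vertex and gives a discount for each edge between pinned vertices. At a minimizer, no free vertex has many pinned neighbors, because pinning it would lower the objective. The Bochner inequality therefore applies there.

A discrete derivative of the minimizing function is a function on an instance with one more deleted vertex. It is thus a competitor, and so is its restriction to any further pinning. Minimality now bounds from below the energy that the derivative has \emph{outside} any cheaply explored set. Step 1 spends only the energy \emph{inside} such sets. Combined with the Euler--Lagrange equation, these two facts force the minimizing function to be constant.

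\subsection{Comparison to related work}

The Bochner method for particle systems goes back to Boudou, Caputo, Dai Pra and Posta \cite{BCDP}. Least-eigenvalue criteria for mixing beyond uniqueness appear in \cite{CCCYZ,GJM}, and Chen and Liu \cite{CL} retain distance-two terms in the Bochner expansion. The sampler of \cite{GZ} covers a slightly larger color range than Theorem~\ref{thm:main} in the lower-order terms. Our running time is smaller, and our accuracy can be prescribed freely.

We also use several older ideas. Resampling a neighborhood to create available colors follows Molloy \cite{Mol}, and our irreducibility proof adapts \cite{AF} to lists. Passing from discrepancy to quadratic forms follows \cite{FO,BL}. The study of log-Sobolev extremizers is due to Rothaus \cite{Rot}, and it is combined with discrete curvature in \cite{SY}. The hub argument uses exponential weights as in \cite{CT}, a random-sign argument of Bradley \cite{Bra}, the two-scale decomposition of entropy as in \cite{OR}, and a multiscale grouping in the spirit of \cite{FS}.

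\subsection{AI disclosure}

This manuscript, including its proofs, was produced by an AI system.

\section{Preliminaries}

\subsection{Graphs}

Fix $d,q$ as in Theorem~\ref{thm:main} and put
\[
\ell=\log q,\quad a=qe^{-d/q},\quad \Delta=d+q,\quad t=\frac q\ell,\quad m=\frac a\ell,\quad \kappa=\frac a{\ell^4},\quad r=\ell^5,\quad \theta=e^{-m}.
\]
Then $\ell^{15}\le a\le q$ and $\Delta\le q\ell$. We take $q_0$ large, and then $n$ large in terms of $d,q$. Constants in $O(\cdot)$ may depend on $d,q$. If $x\ge q(1-3/\ell)$, then $\Delta/x\le d/q+5$, and hence
\begin{equation}\label{eq:coupon}
xe^{-\Delta/x}\ge a/200.
\end{equation}

Let $A_G$ be the adjacency matrix of $G=(V,E)$, and let $e(X,Y)=\one_X^\top A_G\one_Y$. Write $e(X)$ for the number of edges inside $X$, $N(X)$ for the set of vertices with a neighbor in $X$, and $N^k[X]$ for the set of vertices within distance $k$ of $X$. Put $N[X]=N^1[X]$ and
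\[
\deg X=\sum_{v\in X}\deg_G(v),\qquad \vol(X)=q|X|+\deg X.
\]
A set is \emph{$k$-closed} if every vertex outside it has at most $k$ neighbors in it. The next proposition is proved in Section~\ref{sec:random}, and we assume its conclusions everywhere else.

\begin{proposition}[Properties of the random graph]\label{prop:graph}
With probability $1-o(1)$, the following hold.
\begin{enumerate}[label=\textup{(G\arabic*)}]
\item For all $X,Y\subseteq V$ and $\Lambda\ge1$,
\[
\Bigl|e(X,Y)-\frac dn|X||Y|\Bigr|\le\frac{d|X||Y|}{\Lambda n}+\Lambda\ell^2(|X|+|Y|).
\]
\item Let $q'=\lfloor q-2t\rfloor$. For every map $\sigma:V\to[q]$, at most $n/\ell^3$ vertices $v$ have $|[q']\setminus\sigma(N(v))|<2m$.
\item There is an $r$-closed set $\Hb$ of at most $18\ell^3n/q$ vertices, called \emph{hubs}, that contains all vertices of degree above $\Delta$ and all cycles of length at most $4$. If $T$ is connected and $T\cap\Hb$ is a union of components of $G[\Hb]$, then $\vol(T\cap\Hb)\le\ell^4(|T|+\log n)$.
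\item If $T$ is connected and $|T|\le q^{-1/5}\log n$, then $G[T]$ has at most one cycle, and
\[
\deg X\le(3+de^{2i})|X|+(3\log n)/i
\]
for all $X\subseteq T$ and all integers $1\le i\le\log n$.
\end{enumerate}
\end{proposition}

By (G3), the components of $G[\Hb]$ have volume $O(\log n)$, so all degrees are $O(\log n)$. By (G1), $e(X)\le(d|X|/n+\ell^2)|X|$. Thus
\begin{equation}\label{eq:sparse}
e(X)\le\frac{2t}\ell|X|\quad\text{if }|X|\le\frac n{\ell^3},\qquad\quad
e(X)\le\frac r4|X|\quad\text{if }|X|\le\frac{18\ell^3n}q.
\end{equation}
The \emph{closure} of $X$ is obtained by repeatedly adding a vertex with more than $r$ neighbors in the current set. If $|X|\le9\ell^3n/q$, counting edges with \eqref{eq:sparse} shows that the closure has at most $2|X|$ vertices, and that at least half of each of its components lies in $X$.

\subsection{Colorings and conditional measures}

An \emph{instance} $\I=(U,\Li)$ consists of a set $U\subseteq V$ and lists $\Li_v\subseteq[q]$ for $v\in U$. Its \emph{deficiency} is $\max_v(q-|\Li_v|)$. Let $\Omega=\Omega(\I)$ be the set of proper list colorings of $G[U]$. Probabilities refer to the uniform measure on $\Omega$, while $\ip\cdot\cdot$ and $\|\cdot\|$ refer to \emph{counting measure}. To \emph{pin} a vertex is to fix its color, delete it, and remove that color from the lists of its neighbors. The conditional expectation given the colors outside $X$ is denoted by $P_X$.

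Let $A_v(\sigma)=\Li_v\setminus\sigma(N(v)\cap U)$ and $a_v=|A_v|$. Put $\nabla_{v,c}f(\sigma)=f(\sigma_{v\leftarrow c})-f(\sigma)$ if $c\in A_v(\sigma)$, and $\nabla_{v,c}f(\sigma)=0$ otherwise. We use the accelerated generator $H=H_U$, where
\[
H_v=-\sum_c\nabla_{v,c}=a_v(I-P_v),\qquad H_X=\sum_{v\in X}H_v.
\]
With $\Gamma_vf=\frac12\sum_c(\nabla_{v,c}f)^2$, set $\E_v(f)=\ip f{H_vf}=\sum_\sigma\Gamma_vf(\sigma)$ and $\E=\sum_v\E_v$.

We use the following fact from \cite{DFFV}, in its list version: on a $k$-degenerate graph with lists of size at least $k+2$, list colorings exist and are connected by single-vertex moves. To see this, delete a vertex of degree at most $k$ and lift a recoloring sequence of the remaining graph, moving the deleted vertex to a spare color whenever it blocks the next move.

\subsection{Entropy and correlations}

Define
\[
\Sh(f)=\sum_\sigma f(\sigma)^2\log\frac{\|f\|^2}{f(\sigma)^2},\qquad \Ent(f^2)=\|f\|^2\log|\Omega|-\Sh(f),
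\]
with $0\log0=0$. An instance satisfies $\mathrm{LSI}(\lambda)$ if $\Ent(f^2)\le\lambda\E(f)$ for all $f$. After division by $|\Omega|$, this is the usual log-Sobolev inequality. Two standard properties of Shannon entropy give
\begin{equation}\label{eq:shannon}
\Sh(f)\ge\sum_C\Sh(f|_C),\qquad \ip{f^2}{\log p}\le-\Sh(f),
\end{equation}
for every partition of $\Omega$ into sets $C$ and every $p\ge0$ with $\sum_\sigma p(\sigma)\le1$. We refer to \cite{BLM} for the inequalities of Bernstein, Efron--Stein, Harris and Pinsker, and for Herbst's argument.

\begin{lemma}[Rare events in a product space]\label{lem:rare}
Let $Z\subseteq U$ be independent, and let $\Omega'$ be the set of colorings with given colors outside $Z$. Suppose that $a_w\ge k$ on $\Omega'$ for all $w\in Z$, and that $B\subseteq\Omega'$ has $|B|\le\epsilon|\Omega'|$. Then, for all $h$,
\[
\sum_Bh^2\le\frac2k\sum_{\Omega'}\sum_{w\in Z}\Gamma_wh+2\epsilon\sum_{\Omega'}h^2.
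\]
\end{lemma}
\begin{proof}
The uniform measure on $\Omega'$ is a product measure. Use $h^2\le2(h-P_Zh)^2+2(P_Zh)^2$, and apply the Efron--Stein inequality to the first term.
\end{proof}

By a \emph{metric} on a vertex set we mean a pseudometric $\varrho$ with values in $\{0,1,\dots,\infty\}$ that is at most $1$ on edges. An instance has \emph{correlation length at most $s$}, for a positive integer $s$, if $|\ip F{F'}|\le\frac12\|F\|\|F'\|$ whenever $F,F'$ have mean zero and depend on the colors of sets $X,X'$ with $\varrho(X,X')\ge s$. This property is preserved when $\varrho$ is decreased.

\begin{lemma}[Consequences of a finite correlation length]\label{lem:corr}
Suppose that the correlation length is at most $s$.
\begin{enumerate}[(i)]
\item If $\varrho(X,X')\ge ks$ for an integer $k\ge1$, the factor $\frac12$ improves to $2^{-k}$.
\item If mean-zero functions $F_i$ depend on sets at pairwise distance at least $s$, then $\|\sum_iF_i\|^2\le3\sum_i\|F_i\|^2$.
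\end{enumerate}
\end{lemma}
\begin{proof}
For (i) with $k\ge2$, the set $M=\{v:\varrho(v,X)=s\}$ separates $X$ from $X'$. Hence $\ip F{F'}=\ip{\EE[F\mid\sigma_M]}{\EE[F'\mid\sigma_M]}$. By induction, the two factors have norms at most $\frac12\|F\|$ and $2^{1-k}\|F'\|$. For (ii), any splitting of the sum into two subsums $F,F'$ has $\|F+F'\|^2\le3\|F-F'\|^2$. Average over a uniformly random splitting.
\end{proof}

\section{A Bochner inequality away from hubs}

A \emph{bulk instance} is an instance without hubs and with deficiency at most $m/2$. Its graph has maximum degree at most $\Delta$ and girth at least $5$. In Sections~\ref{sec:tight}--\ref{sec:assemble}, neighborhoods and graph distances are taken in the graph of the instance.

We must keep track of where energy is spent. A \emph{stopping set} is a map $\sigma\mapsto X(\sigma)\subseteq U$ such that $X(\sigma')=X(\sigma)$ whenever $\sigma'$ and $\sigma$ agree on $X(\sigma)$. It partitions $\Omega$ into \emph{cells}, each obtained by pinning $X(\sigma)$. With $\E_X(h)=\sum_\sigma\sum_{v\in X(\sigma)}\Gamma_vh(\sigma)$, we have
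\begin{equation}\label{eq:cells}
\E(h)=\E_X(h)+\sum_{\text{cells }C}\E(h|_C).
\end{equation}

\begin{definition}[Visible energy]
The \emph{visible energy} of $h$ is $\E^*(h)=\max_X\bigl(\E_X(h)-\theta\ip{h^2}{|X|}\bigr)$, where $X$ ranges over stopping sets.
\end{definition}

Constant maps are stopping sets, so
\begin{equation}\label{eq:visible}
\sum_v\bigl(\E_v(h)-\theta\|h\|^2\bigr)_+\le\E^*(h)\le\E(h).
\end{equation}

\subsection{Handling vertices with few available colors}\label{sec:tight}

\begin{lemma}[Few available colors cost visible energy]\label{lem:tight}
Let $(U\cup\{u\},\Li)$ be an instance without hubs and with deficiency at most $m$, where $u\notin U$. For every function $h$ on the list colorings of $G[U]$,
\[
\ip{h^2}{\one_{\{a_u<m\}}}\le\frac{5\ell^2}m\E^*(h)+\frac1q\|h\|^2.
\]
\end{lemma}
\begin{proof}
Call $v\in U\cup\{u\}$ \emph{tight} if $a_v<m$. By (G2), at most $n/\ell^3$ vertices are tight, so the first bound in \eqref{eq:sparse} applies to every set of tight vertices. A \emph{seed} is a tight vertex with at most $t$ tight neighbors. Let $I_v$ indicate that $v$ is a seed.

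\paragraph{Step 1: a single seed.}
Fix the colors outside $N(v)$. This determines $A_w$ for all $w\in N(v)$. Suppose that at most $t$ neighbors are tight, and fix their colors too. A set $Q$ of at least $q-2t$ colors of $\Li_v$ is still unused. The other neighbors in $U$ choose their colors independently. Let $y_c$ be the expected number that choose $c$. Then $\sum_cy_c\le\Delta$, and $c\in Q$ stays available with probability at least $\exp(-y_c/(1-1/m))$. By Jensen's inequality and \eqref{eq:coupon}, the conditional mean of $a_v$ is at least $a/200$.

Indicators of empty bins under independent throws are negatively associated, so they obey the Chernoff bound \cite{DR}. Thus $v$ is tight with probability at most $e^{-a/1600}\le\theta$. By Lemma~\ref{lem:rare}, every event $B$ determined by the colors outside $N(v)$ satisfies
\begin{equation}\label{eq:seed}
\sum_Bh^2I_v\le\frac2m\sum_B\sum_{w\in N(v)\cap U}\Gamma_wh+2\theta\sum_Bh^2.
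\end{equation}

\paragraph{Step 2: exploring the tight vertices.}
Mark each vertex independently with probability $q^{-4}$. A vertex is \emph{open} if it is tight and has no mark within distance $2$. Let $O$ be the component of $u$ among the open vertices, which is empty if $u$ is not open. Put $O^+=O\cup\{u\}$.

For fixed marks, $X=U\cap N^4[O^+]$ is a stopping set of size at most $2\Delta^4(|O|+1)$. Let $\mathcal C$ be the set of marked vertices in $N^3[O^+]$. If $v$ is marked, recoloring $N(v)$ does not change $O$. We can therefore apply \eqref{eq:seed} with $B=\{v\in\mathcal C\}$. Summing over marked $v$ gives
\begin{equation}\label{eq:explore}
\Bigl\langle h^2,\sum_{v\in\mathcal C}I_v\Bigr\rangle\le\Delta\E_X(h)+2\theta\ip{h^2}{|\mathcal C|}\le\Delta\E^*(h)+q^6\theta\ip{h^2}{|O|+1}.
\end{equation}

Now fix the coloring and average over the marks. Let $\psi(v)=\PP(v\in O)$ and $\Psi=\sum_v\psi(v)$. If $v\in O$, adding a mark at $v$ puts $v$ in $\mathcal C$, because an open path from $u$ survives until it enters $N^2[v]$. Hence $\PP(v\in\mathcal C)\ge q^{-4}\psi(v)$. By Harris's inequality, $\psi(w)\ge\psi(v)/2$ for adjacent tight vertices $v,w$. Applying \eqref{eq:sparse} to the level sets of $\psi$, we obtain
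\[
\sum_v(1-I_v)\psi(v)\le\frac4t\sum_{\text{edges }vw}\min\{\psi(v),\psi(w)\}\le\frac8\ell\Psi\le\frac\Psi2.
\]
The average of the left side of \eqref{eq:explore} is thus at least $\frac12q^{-4}\ip{h^2}\Psi$. As $\theta\le e^{-\ell^{14}}$, rearranging yields
\begin{equation}\label{eq:psi}
\ip{h^2}\Psi\le q^6\E^*(h)+\|h\|^2.
\end{equation}

\paragraph{Step 3: conclusion.}
Let $k=\lceil12\ell\rceil$. We claim that
\begin{equation}\label{eq:trichotomy}
\one_{\{a_u<m\}}\le I_u+\frac2t\sum_{v\in N^k[u]}I_v+q^{-8}\Psi.
\end{equation}
Suppose that $u$ is tight but not a seed, and that $N^k[u]$ has fewer than $t/2$ seeds. Let $Y_j$ be the set reached from $u$ by paths of tight vertices of length at most $j$. Then $|Y_1|>t$. For $1\le j<k$, more than half of $Y_j$ consists of non-seeds, so $e(Y_{j+1})\ge t|Y_j|/4$. By \eqref{eq:sparse}, $|Y_{j+1}|\ge2|Y_j|$. Each $v\in Y_k$ has $\psi(v)\ge1-2(k+1)\Delta^2q^{-4}\ge\frac12$. Hence $\Psi\ge2^{k-1}\ge q^8$, proving \eqref{eq:trichotomy}.

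Finally, use \eqref{eq:seed} with $B=\Omega$ for the first two terms of \eqref{eq:trichotomy}. Each $\E_w(h)$ receives a coefficient of at most $(2+4\ell^2)/m$, and at most $e^{\ell^3}$ vertices are involved. The lemma follows from \eqref{eq:visible} and \eqref{eq:psi}.
\end{proof}

\subsection{Handling the adjacency quadratic form}

Fix a bulk instance. For $\gamma=(u,b,c)$ with distinct $b,c\in\Li_u$, let
\[
\Omega_\gamma=\{\sigma\in\Omega:\sigma_u=b,\ c\in A_u(\sigma)\}.
\]
We identify it with the instance obtained by deleting $u$ and removing $b,c$ from the lists of its neighbors. For functions on $\Omega_\gamma$, the energies $\E_w,\E,\E^*$ refer to this instance. The sets $A_v$ continue to refer to the original one.

For a coloring $\sigma$ and a color $c$, let $S=\{v:c\in A_v(\sigma),\ c\ne\sigma_v\}$. Split the neighbors of $v\in S$ that lie in $S$ into classes according to $2^j\le a_w<2^{j+1}$, where $j\ge1$. Class $j$ is \emph{crowded} if it has at least $\ell^22^j$ members. Let $D_v$ be the total size of the crowded classes of $v$, with $D_v=0$ for $v\notin S$. Define
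\[
\Phi_{u,c}(\sigma)=\sum_{v\in N(u)}D_v+\frac{q^3}n\sum_{v\ne u}D_v.
\]

\begin{lemma}[Crowding costs visible energy]\label{lem:crowd}
For $\gamma=(u,b,c)$ and every function $h$ on $\Omega_\gamma$, we have $\ip{h^2}{\Phi_{u,c}}\le3\ell^2\E^*(h)+\|h\|^2$.
\end{lemma}
\begin{proof}
Let $v\ne u$. By the girth condition, at most one neighbor of $v$ lies in $N[u]$. The other neighbors have the same available colors in both instances. Fix the colors outside $N(v)\setminus N[u]$. This determines the sets
\[
N_j=\{w\in N(v):c\in A_w,\ 2^j\le a_w<2^{j+1}\},
\]
which are the classes of $v$ whenever $v\in S$.

If $|N_j|\ge\ell^22^j$, split $N_j\setminus N[u]$ into $\lceil|N_j|/(\ell^22^j)\rceil$ groups of size at least $\ell^22^j/4$. The event $v\in S$ requires each group to avoid $c$, which for a given group has probability at most $e^{-\ell^2/8}$. Apply Lemma~\ref{lem:rare} to each group with $k=2^j$, multiply by $\ell^22^j$, and sum over groups, over $j$, and over the fixed colors. This gives
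\[
\ip{h^2}{D_v}\le2\ell^2\sum_{w\in N(v)\setminus\{u\}}\E_w(h)+4\Delta e^{-\ell^2/8}\|h\|^2.
\]
The sets $N(v)\setminus\{u\}$ with $v\in N(u)$ are disjoint. Hence $\ip{h^2}{\Phi_{u,c}}\le\sum_w\phi_w\E_w(h)+\frac12\|h\|^2$, where $0\le\phi_w\le3\ell^2$ and $\sum_w\phi_w\le q^6$. Now use \eqref{eq:visible}.
\end{proof}

\begin{lemma}[Pointwise bound on the quadratic form]\label{lem:form}
For every $\sigma$, $c$, and $x\in\mathbb R^V$ supported on $S$,
\[
x^\top A_Gx\ge-\frac{23}\ell\sum_u(a_u+\kappa)x_u^2-\frac1{\ell^3}\sum_u\Phi_{u,c}\,x_u^2.
\]
\end{lemma}
\begin{proof}
Put $p_v=1/(a_v+\kappa)$, $z_v=x_v/p_v$, and $Q=\sum_vp_vz_v^2=\sum_v(a_v+\kappa)x_v^2$. For $X,Y\subseteq S$, let $p(X)=\sum_{v\in X}p_v$ and $e_p(X,Y)=\sum_{u\in X,v\in Y}(A_G)_{uv}p_up_v$. Integrating (G1) over the level sets of $p\le1/\kappa$ gives
\begin{equation}\label{eq:wdisc}
\Bigl|e_p(X,Y)-\frac dnp(X)p(Y)\Bigr|\le\frac{d\,p(X)p(Y)}{\Lambda n}+\frac{\Lambda\ell^2}\kappa\bigl(p(X)+p(Y)\bigr).
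\end{equation}
The uncrowded classes of any vertex have total $p$-weight at most $\ell^2\log_2q\le2\ell^3$. Thus $e_p(S,S)\le2\ell^3p(S)+\sum_vD_v$.

Let $y=dp(S)/n$. If $y>9\ell^3$, then \eqref{eq:wdisc} with $\Lambda=2$ gives $\sum_vD_v\ge p(S)\ge2n/q$. In this case $\Phi_{u,c}\ge q^2\ge\ell^3\Delta$ for all $u$, and the bound $x^\top A_Gx\ge-\Delta\sum_ux_u^2$ suffices. So assume $y\le9\ell^3$, and take $\Lambda=\ell^4$.

For $s>0$, put $X_s=\{z>s\}$ and $X_{-s}=\{z<-s\}$. Subtracting the nonnegative term $\frac dn(\sum_vx_v)^2$ gives
\[
x^\top A_Gx\ge\iint\operatorname{sgn}(ss')\Bigl[e_p(X_s,X_{s'})-\frac dnp(X_s)p(X_{s'})\Bigr]ds\,ds'.
\]
On the region $\Lambda^{-1}\le|s/s'|\le\Lambda$, apply \eqref{eq:wdisc}. We have $(\int p(X_s)\,ds)^2\le p(S)Q$ and $\int|s|p(X_s)\,ds=Q/2$. The contribution of this region is therefore at most $(y/\Lambda+2\Lambda^2\ell^2/\kappa)Q\le11Q/\ell$ in absolute value.

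On the remaining region we bound the two terms separately. For fixed $u,v$, the pairs $(s,s')$ in this region with $u\in X_s$ and $v\in X_{s'}$ have measure at most
\[
\min\bigl\{|z_uz_v|,\ (z_u^2+z_v^2)/(2\Lambda)\bigr\}.
\]
The term with $d/n$ thus contributes at most $yQ/\Lambda\le9Q/\ell$. The edges for which neither endpoint lies in a crowded class of the other contribute at most $2\ell^3Q/\Lambda=2Q/\ell$. If $u$ lies in a crowded class of $v$, the edge $uv$ contributes at most
\[
2|x_ux_v|\le\ell^3x_v^2/D_v+D_vx_u^2/\ell^3.
\]
These last terms sum to at most $Q/\ell+\ell^{-3}\sum_u\Phi_{u,c}\,x_u^2$.
\end{proof}

\subsection{Assembling the Bochner inequality}\label{sec:assemble}

For a function $f$ on $\Omega$ and $\gamma=(u,b,c)$, let $f_\gamma$ be the restriction of $\nabla_{u,c}f$ to $\Omega_\gamma$. Then $\E_u(f)=\frac12\sum_{b\ne c}\|f_\gamma\|^2$. Define
\[
\N_u=\frac12\sum_{b\ne c}\bigl(\E(f_\gamma)+\ip{f_\gamma^2}{a_u}\bigr),\qquad C_{uv}=\sum_c\ip{\nabla_{u,c}f}{\nabla_{v,c}f}.
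\]
Let $\N_u^*\le\N_u$ be the same expression with $\E^*$ in place of $\E$. Sums over $u\sim v$ range over ordered adjacent pairs. The identity in the next proposition is a vertexwise form of \cite[Lemma~4]{Haq}.

\begin{proposition}[Bochner inequality with visible energy]\label{prop:bochner}
In a bulk instance, for every $f$ and $u\in X\subseteq U$,
\begin{equation}\label{eq:identity}
\ip{H_uf}{H_Xf}\le\N_u+\sum_{v\in N(u)\cap X}C_{uv},
\end{equation}
with equality if $X=U$. Moreover, for all weights $\omega_u>0$,
\begin{equation}\label{eq:bochner}
\N_u^*\ge\kappa\E_u(f),\qquad \sum_{u\sim v}\sqrt{\omega_u\omega_v}\,C_{uv}\ge-\frac14\sum_u\omega_u\N_u^*.
\end{equation}
\end{proposition}
\begin{proof}
Since $H_u^2=a_uH_u$, we have $\|H_uf\|^2=\frac12\sum_{b\ne c}\ip{f_\gamma^2}{a_u}$. For $v\ne u$, expand $\ip{H_uf}{H_vf}$ over pairs of legal moves. Pairs that give the same color to adjacent $u,v$ contribute $C_{uv}$. Every other pair spans a square of four proper colorings. If $f$ takes values $f_{ij}$ on this square, its four corners together contribute $(f_{00}-f_{01}-f_{10}+f_{11})^2$. These squares sum to $\frac12\sum_{b\ne c}\E_v(f_\gamma)$, which proves \eqref{eq:identity}.

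Write $n_\gamma=\E^*(f_\gamma)+\ip{f_\gamma^2}{a_u}$. Since $1\le a_u/m+\one_{\{a_u<m\}}$ and $\kappa=m/\ell^3$, Lemma~\ref{lem:tight} gives $\kappa\|f_\gamma\|^2\le n_\gamma$. This is the first claim in \eqref{eq:bochner}. Next, apply Lemma~\ref{lem:form} with $x_u=\sqrt{\omega_u}\,\nabla_{u,c}f(\sigma)$ and sum over $\sigma,c$. We have $\ip{f_\gamma^2}{a_u+\kappa}\le2n_\gamma$, and Lemma~\ref{lem:crowd} gives $\ip{f_\gamma^2}{\Phi_{u,c}}\le3\ell^2n_\gamma$. The resulting lower bound is $-(98/\ell)\sum_u\omega_u\N_u^*$.
\end{proof}

\subsection{Irreducibility, correlation decay, and changing the lists}

\begin{lemma}[Nonemptiness and irreducibility]\label{lem:connected}
The colorings of a bulk instance form a nonempty set that is connected by single-vertex moves.
\end{lemma}
\begin{proof}
Call the colors above $q'$ \emph{spare}. Every list has at least $t$ spare colors. Suppose that, under some partial coloring, each vertex $v$ of a set $R$ sees all but at most one color of $\Li_v\cap[q']$ on its neighbors. Then $|R|\le n/\ell^3$ by (G2), so $G[R]$ is $(4t/\ell)$-degenerate. Hence $R$ can be colored with spare colors, and its list colorings from any palette containing the spare colors are connected.

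For $i=1,\dots,q'$, let $V_i$ be a maximal independent subset of $\{v\in U\setminus\bigcup_{j<i}V_j:i\in\Li_v\}$, and give it color $i$. The first paragraph applies to the uncolored set $R_0$, so $\Omega\ne\varnothing$.

Suppose that the first $j-1$ color classes of a coloring are $V_1,\dots,V_{j-1}$, where $j\le q'$. For $i=j+1,\dots,q'$ in turn, move vertices whose color is $j$ or exceeds $i$ to color $i$, for as long as a legal move exists. Let $R$ be the set of vertices that now have color $j$ or a spare color. Each $v\in R$ sees every color in $(\Li_v\cap[q'])\setminus\{j\}$. We can therefore recolor $R$, using only $j$ and spare colors, until $j$ is unused. We then move $V_j$ to color $j$. After $q'$ rounds, only the coloring of $R_0$ with spare colors is undetermined, and all such colorings are connected.
\end{proof}

\begin{corollary}[Correlation length of the bulk]\label{cor:length}
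A bulk instance has correlation length at most $s_0=\lceil q^{2/3}\rceil$ in every metric.
\end{corollary}
\begin{proof}
Let $F,F'$ be mean-zero unit vectors depending on $X,X'$, where $\varrho(X,X')\ge s_0$. By Lemma~\ref{lem:connected}, we can solve $Hf=F$. Put
\[
\omega_u=\exp\bigl(\min\{\varrho(u,X),s_0\}/\sqrt\Delta\bigr),\qquad Q=\sum_u\omega_u\N_u.
\]
On an edge, $(\omega_u+\omega_v)/2$ exceeds $\sqrt{\omega_u\omega_v}$ by a factor of at most $1+1/(4\Delta)$. Also $|C_{uv}|\le2\sqrt{\E_u(f)\E_v(f)}$. Proposition~\ref{prop:bochner} therefore gives
\[
\sum_u\omega_u\ip{H_uf}F\ge\frac34Q-\frac12\sum_u\omega_u\E_u(f)\ge\frac Q2,
\]
as well as $\|H_Yf\|^2\le(1+2\Delta/\kappa)\sum_{u\in Y}\N_u\le\Delta\sum_{u\in Y}\N_u$ for every $Y$. Since $H_uF=0$ for $u\notin X$, the left side of the display equals $\ip{H_Xf}F\le\sqrt{\Delta Q}$. Thus $Q\le4\Delta$, and
\[
|\ip F{F'}|=|\ip{H_{X'}f}{F'}|\le2\Delta e^{-s_0/(2\sqrt\Delta)}\le\tfrac12.\qedhere
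\]
\end{proof}

The last lemma of this section allows hubs. For $Z\subseteq U$, let $\delta(v)$ be the distance from $v$ to $Z\cap\Hb$ in $G[U\cap\Hb]$, and define
\[
\cost_U(Z)=q|Z|+\sum_{v\in U\cap\Hb}2^{-\delta(v)}\vol(v).
\]
This quantity increases with $U$ and $Z$, and it is $O(|Z|\log n)$.

\begin{lemma}[Shrinking the lists]\label{lem:shrink}
Let $(U,\Li)$ have deficiency at most $m/4$. Then $\Omega\ne\varnothing$, and $\PP(\sigma_v=c)\le\frac12$ for all $v\in U\setminus\Hb$ and all $c$. If we shrink the lists on $Z$, keeping the deficiency at most $m/4$, then at least a fraction $2^{-5\cost_U(Z)}$ of the colorings remains.
\end{lemma}
\begin{proof}
By \eqref{eq:sparse}, we can order $U\cap\Hb$ so that each vertex has at most $r$ earlier neighbors. This set can thus be colored. Each of its colorings leaves a bulk instance, so $\Omega\ne\varnothing$. In a bulk instance, Lemma~\ref{lem:tight} with $h=1$ shows that $a_v$ has mean at least $m/2$ under a uniform coloring of the graph with $v$ deleted. Hence $\PP(\sigma_v=c)\le2/m$.

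Put $x=\cost_U(Z)$. Removing colors at $Z\setminus\Hb$ one at a time costs a factor of at most $2^{q|Z|}\le2^x$. It remains to shrink the lists on $Z\cap\Hb$. Given a coloring $\xi$ of $U\cap\Hb$, scan this set in order. Whenever the color of a vertex is outside its new list or conflicts with an earlier neighbor, redraw it uniformly from the new list, avoiding the earlier neighbors. There are at least $q/2$ choices. By induction along the order, $v$ is redrawn with probability at most $2^{-\delta(v)}$. So some outcome $\xi'$ has a redrawn set $Q$ with $\vol(Q)\le x$. Every component of $G[Q]$ meets $Z$.

We can recover $Q$ by exploring from $Z$ with at most $|Z|+\deg Q\le2x$ binary questions. Hence at most $2^{2x}q^{x/q}\le2^{3x}$ colorings $\xi$ lead to the same $\xi'$. Finally, an extension of $\xi$ is compatible with $\xi'$ if it satisfies at most $\deg Q\le x$ further constraints $\sigma_v\ne c$ at non-hubs. Imposing these one at a time stays within bulk instances. So $\xi'$ has at least $2^{-x}$ times as many extensions as $\xi$.
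\end{proof}

\section{From the Bochner inequality to a log-Sobolev inequality}

The goal of this section is the following theorem.

\begin{theorem}[Log-Sobolev inequality away from hubs]\label{thm:bulk}
Every instance without hubs and with deficiency at most $2r$ satisfies $\mathrm{LSI}(\theta^{-1}\log^3n)$.
\end{theorem}

\subsection{The penalized minimizer}

We set up the argument in a form that we will use again for the hubs. Fix an instance $\I_0=(U_0,\Li^0)$ of deficiency at most $2r$, possibly with hubs. A \emph{restriction} with \emph{deleted set} $M\subseteq U_0$ is a colorable instance $(U_0\setminus M,\Li)$ with
\[
\Li_v\subseteq\Li^0_v,\qquad |\Li_v^0\setminus\Li_v|\le2|N(v)\cap M|.
\]
It is \emph{closed} if each $v\in U_0\setminus M$ has at most $r$ neighbors in $M$.

Fix $Y\subseteq V$, and call a function \emph{allowed} if it depends only on the colors in $Y$. On each restriction, let $\D$ be the form $\E$, or else the form $\sum_B\|(I-P_B)\,\cdot\,\|^2$ for a fixed family of sets $B$. In either case $\D(|h|)\le\D(h)$, and $\D(h)\ge\sum_C\D(h|_C)$ for the cells $C$ obtained by pinning a vertex. Let $L$ be the self-adjoint operator that represents $\D$ on allowed functions.

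\begin{lemma}[Penalized minimizer]\label{lem:min}
Let $\vartheta>0$ and $\alpha=\vartheta/\log^3n$. There are a closed restriction with deleted set $M$, an allowed function $h\ge0$ on it with $\|h\|=1$, and a number $E_0$ with the following properties.
\begin{enumerate}[(i)]
\item $Lh=E_0h+\alpha h\log h^2$.
\item Every allowed $g$ on a restriction with deleted set $M'\supseteq M$ satisfies
\[
\D(g)+\alpha\Sh(g)\ge\bigl(E_0-\vartheta|M'\setminus M|\bigr)\|g\|^2.
\]
\item If $h$ is constant, then $\alpha\Ent(f^2)\le\D(f)$ for all allowed $f$ on $\I_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Define
\[
\pen(M)=\vartheta\max\bigl\{|M|-e(M)/r,\ |M|/2\bigr\}.
\]
Minimize $\D(h)+\alpha\Sh(h)+\pen(M)$ over all restrictions and all allowed unit vectors $h$. A minimizer exists by compactness, and we can take $h\ge0$. Put $E_0=\D(h)+\alpha\Sh(h)$.

The function $x^2\log x^2$ is continuously differentiable. So (i) is the Lagrange equation, with the multiplier identified by taking the inner product with $h$. Part (ii) follows from minimality and $\pen(M')\le\pen(M)+\vartheta|M'\setminus M|$.

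Comparison with the constant function on $\I_0$ gives $\vartheta|M|/2\le\alpha n\ell$, so $|M|=o(n)$. By \eqref{eq:sparse}, the first expression attains the maximum in $\pen$, both for $M$ and for every $M\cup\{v\}$. If $v$ had more than $r$ neighbors in $M$, adding it would strictly decrease the penalty. By \eqref{eq:shannon}, some cell $C$ obtained by pinning $v$ has $h|_C\ne0$ and $\D(h|_C)+\alpha\Sh(h|_C)\le E_0\|h|_C\|^2$. This would contradict minimality, so the restriction is closed.

Deleting $M$ decreases the number of colorings by a factor of at most $q^{|M|}$. The lists then shrink on $O(|M|\log n)$ vertices, to deficiency at most $4r$. Lemma~\ref{lem:shrink} gives $\log|\Omega|\ge\log|\Omega(\I_0)|-O(|M|\log^2n)$. If $h$ is constant, the minimum is therefore
\[
\alpha\log|\Omega|+\pen(M)\ge\alpha\log|\Omega(\I_0)|.
\]
Since $\I_0$ is itself a restriction with zero penalty, (iii) follows.
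\end{proof}

We will also use the following consequence of the mean value theorem. For $x,y\ge0$ and $p\ge\max\{x^2,y^2\}$,
\begin{equation}\label{eq:mvt}
(x-y)(x\log x^2-y\log y^2)\le(x-y)^2(2+\log p).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:bulk}}

Apply Lemma~\ref{lem:min} with $Y=V$, $\D=\E$ and $\vartheta=\theta$. The closed restriction is a bulk instance, and $L=H$. By (i),
\[
\|Hh\|^2=E_0\E(h)+\alpha\ip{Hh}{h\log h^2}.
\]
For $\gamma=(u,b,c)$, the function $p(\sigma)=h(\sigma)^2+h(\sigma_{u\leftarrow c})^2$ has sum at most $1$ over $\Omega_\gamma$. Thus \eqref{eq:mvt} and \eqref{eq:shannon} give
\begin{equation}\label{eq:upper}
\|Hh\|^2\le\frac12\sum_\gamma\Bigl[(E_0+2\alpha)\|h_\gamma\|^2-\alpha\Sh(h_\gamma)\Bigr].
\end{equation}

Let $X$ be a stopping set on $\Omega_\gamma$ that attains $\E^*(h_\gamma)$. Each of its cells is a restriction with deleted set $M\cup\{u\}\cup X(\sigma)$. Apply (ii) to $h_\gamma$ on each cell and sum. By \eqref{eq:cells} and \eqref{eq:shannon},
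\[
\E(h_\gamma)-\E_X(h_\gamma)+\alpha\Sh(h_\gamma)\ge(E_0-\theta)\|h_\gamma\|^2-\theta\ip{h_\gamma^2}{|X|}.
\]
Equivalently,
\[
E_0\|h_\gamma\|^2-\alpha\Sh(h_\gamma)\le\E(h_\gamma)-\E^*(h_\gamma)+\theta\|h_\gamma\|^2.
\]
Substituting this into \eqref{eq:upper}, and using Proposition~\ref{prop:bochner} with $\omega\equiv1$ for the lower bound, we get
\[
\sum_u\Bigl(\N_u-\frac14\N_u^*\Bigr)\le\|Hh\|^2\le\sum_u(\N_u-\N_u^*)+(\theta+2\alpha)\E(h).
\]
Hence $\frac34\kappa\E(h)\le(\theta+2\alpha)\E(h)$, which forces $\E(h)=0$. By Lemma~\ref{lem:connected}, $h$ is constant, and (iii) finishes the proof.\qed

\section{Hubs and clusters in $G(n,d/n)$}

\subsection{Uniform random-graph estimates}\label{sec:random}

\begin{proof}[Proof of Proposition~\ref{prop:graph}]
\emph{(G1).} Let $k=\max\{|X|,|Y|\}$ and $Q=d|X||Y|/n$. Suppose first that $k\ge n/q^3$. There are at most $(en/k)^{2k}\le e^{8\ell k}$ such pairs. The variable $e(X,Y)$ is a sum of independent terms in $[0,2]$, with variance at most $2Q$ and mean within $d$ of $Q$. With $x=9\ell k$, Bernstein's inequality shows that, except with probability $2e^{-x}$,
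\[
|e(X,Y)-Q|\le2\sqrt{Qx}+2x+d\le Q/\Lambda+\Lambda\ell^2k\quad\text{for all }\Lambda\ge1.
\]
A union bound covers these pairs. The expected number of sets of size $j\le2n/q^3$ spanning at least $3j$ edges is at most
\[
(en/j)^j\bigl(ejd/(6n)\bigr)^{3j}\le(2\ell^3j/n)^j.
\]
These bounds sum to $o(1)$. So for $k<n/q^3$ we have $e(X,Y)\le6(|X|+|Y|)$ and $Q\le k$, which suffices.

\emph{(G2).} Fix $\sigma$ and $v$. The colors of $[q']$ are absent from $N(v)$ independently. By Jensen's inequality and \eqref{eq:coupon}, the expected number of absent colors is at least $q'(1-d/n)^{n/q'}\ge a/200$. The event $B_v$ that fewer than $2m$ are absent thus has probability at most $e^{-a/1600}$. Each edge indicator affects at most two of these events, so Finner's generalized H\"older inequality \cite{Fin} gives $\PP(\bigcap_{v\in X}B_v)\le\prod_{v\in X}\PP(B_v)^{1/2}$. The failure probability is at most $(2q)^n\exp(-an/(3200\ell^3))=o(1)$.

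\emph{(G4).} By Cayley's formula, the expected number of $k$-vertex trees in $G$ with a distinguished vertex subset $X$ is at most $ne^{2\ell k}$. Two further edges on such a tree are present with probability at most $k^4(d/n)^2$. Summing over $k\le q^{-1/5}\log n$ proves the claim about cycles.

Given that the tree is present, the contribution $D$ of all other edges to $\deg X$ satisfies $\EE e^{zD}\le\exp(\frac d2(e^{2z}-1)|X|)$ for $z>0$. A minimal subtree of $G[T]$ containing $X$ has all its leaves in $X$, so its own edges contribute at most $3|X|$. Markov's inequality and a union bound show that, except with probability $1/n$, all connected $T$ and all $X\subseteq T$ satisfy
\begin{equation}\label{eq:degrees}
\deg X\le3|X|+\frac1z\Bigl(\frac d2(e^{2z}-1)|X|+3\ell|T|+2\log n\Bigr).
\end{equation}
Taking $z=1,\dots,\lfloor\log n\rfloor$ proves (G4).

\emph{(G3).} By (G1) with $Y=V$ and $\Lambda=2\ell$, at most $8\ell^3n/q$ vertices have degree above $\Delta$. By Markov's inequality, with probability $1-o(1)$ at most $\sqrt{\log n}$ vertices lie on cycles of length at most $4$. Let $\Hb$ be the closure of the union of these two sets.

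Given $T$, let $X$ be its set of vertices of degree above $\Delta$. With $z=1/(4\ell)$, \eqref{eq:degrees} gives $\deg X\le(d+2q/3)|X|+12\ell^2|T|+8\ell\log n$. Since $\deg X\ge\Delta|X|$, it follows that $\deg X\le36\ell^3(|T|+\log n)$. The closure property gives $|T\cap\Hb|\le2|X|+2\sqrt{\log n}$. Hence
\[
\vol(T\cap\Hb)\le2\Delta|T\cap\Hb|+\deg X\le5\deg X+4\Delta\sqrt{\log n}\le\ell^4(|T|+\log n).\qedhere
\]
\end{proof}

\subsection{A hierarchy of clusters}

We now choose the order in which vertices are unpinned. In the following definition, $W$ and $W'$ are the pinned sets before and after one step.

\begin{definition}[Valid step]\label{def:step}
Let $W'\subseteq W$ be $2r$-closed, and let $\varrho$ be a metric on $V\setminus W'$. A partition of $W\setminus W'$ into \emph{clusters} is a \emph{valid step} with parameters $(s,s',\w)$, where $s,s'$ are positive integers and $1\le\w\le\log n$, if the following hold.
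\begin{enumerate}[(i)]
\item Clusters have diameter $0$ and pairwise distance at least $s'$. Every ball of radius $s'$ has at most $e^{\sqrt{\log n}}$ vertices.
\item Each cluster $K$ has $\vol(K)\le\w$ and $\cost_{V\setminus W}(N(K)\setminus W)\le\w$.
\item We have $s'\ge3s\lceil\log_2(10^4\w/\beta)\rceil$. Here $\beta$ is the minimum of $\frac12$ and the numbers $2^{-5\cost_{V\setminus W}(\{v\})}$ over hubs $v\notin W$ adjacent to a cluster.
\end{enumerate}
\end{definition}

\begin{theorem}[Hierarchy of valid steps]\label{thm:hierarchy}
There are an integer $J$ with $2^J\le\log\log n$ and sets $W_0\supseteq\dots\supseteq W_{J+2}=\varnothing$ with $W_0\supseteq\Hb$, such that each pair $(W_{j-1},W_j)$ admits a valid step with a metric $\varrho_j$ and parameters $(s_{j-1},s_j,\w_j)$. Here $s_0=\lceil q^{2/3}\rceil$, the metrics are nonincreasing in $j$, and
\[
\w_j=O(\sqrt{\log n})\quad(j\le J+1),\qquad \w_{J+2}=o(\log n).
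\]
The bounds are uniform over graphs satisfying (G1)--(G4).
\end{theorem}
\begin{proof}
Put $\vv_j=q^{2^j}$ and $s_j=s_{j-1}\lceil10\log\vv_j\rceil$ for $j\le J+1$, where $J$ is maximal with $\vv_J\le\sqrt{\log n}$. Then $\vv_J>(\log n)^{1/4}$ and $s_{J+1}=(\log n)^{o(1)}$. Let $s_{J+2}=s_*=\lceil(\log n)^{1/5}\rceil$. For a partition $\mathcal P$ of $V$, let $\dist_{\mathcal P}$ be the graph distance after contracting each part.

\paragraph{Step 1: merging.}
Let $\mathcal P_0$ consist of the components of $G[\Hb]$ and the remaining singletons, and let $\Hb_0=\Hb$. In stage $j=1,\dots,J$, call a part \emph{active} if it meets $\Hb_{j-1}$. While two active parts are at contracted distance less than $s_j$, merge all parts along a shortest path between them. Call the result $\mathcal P_j$. Let $\mathcal K_j$ consist of the nonempty sets $T\cap\Hb_{j-1}$, $T\in\mathcal P_j$, of volume at most $\vv_j$. Put $\Hb_j=\Hb_{j-1}\setminus\bigcup\mathcal K_j$. Each $\Hb_j$ is a union of components of $G[\Hb]$, and is therefore $r$-closed.

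In a final stage, the active parts are those meeting $\Hb_J$. We merge along paths as before, now at distance less than $s_*$. We also merge an active part with any adjacent part that meets $\Hb$. When neither operation applies, call the partition $\mathcal Q$ and call its active parts \emph{large}.

All parts are connected. At the start of stage $j$, each active part has hub volume at least $\vv_{j-1}$. Each merge along a path reduces the number of active parts and absorbs fewer than $s_j$ non-hub singletons. The final stage is analogous. Thus every $T\in\mathcal Q$ meeting $\Hb$ satisfies
\begin{equation}\label{eq:size}
|T|\le\Bigl(\frac1q+\sum_{j=1}^J\frac{s_j}{\vv_{j-1}}+\frac{s_*}{\vv_J}\Bigr)\vol(T\cap\Hb)\le q^{-1/4}\vol(T\cap\Hb).
\end{equation}
Here we used that $s_1/\vv_0\le21\ell q^{-1/3}$ and that successive terms of the sum at least halve. By \eqref{eq:size} and (G3), any connected union of parts that includes at most $2s_*$ non-hub singletons has at most $q^{-1/5}\log n$ vertices. Such a union has volume $O(\log n)$, and by (G4) it has at most one cycle.

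\paragraph{Step 2: cutting the large parts.}
Let $T$ be large. Delete a vertex of its cycle, if there is one, and root the remaining forest. Repeatedly delete a lowest vertex whose remaining subtree has volume above $(\log n)^{1/10}$. This deletes $O((\log n)^{9/10})$ vertices. Let $\Sigma_T$ be the closure of the deleted set, and let $\Sigma=\bigcup_T\Sigma_T$. A vertex outside $T$ has at most two neighbors in $T$, by the one-cycle property. Hence $\Sigma_T\subseteq T$. Since the large parts are far apart, $\Sigma$ is $r$-closed.

An \emph{ear} of $T$ is a path that joins two distinct components of $G[T\setminus\Sigma_T]$, has its interior outside $T$, and passes between parts of $\mathcal Q$ fewer than $s_*$ times. Two ears with different pairs of end components would give two distinct cycles in a union of parts as above. So all ears of $T$ join the same two components. Merge these two, if they exist, and call the resulting sets the \emph{pieces} of $T$. Each piece has volume at most $2(\log n)^{1/10}$.

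Let $\mathcal Q'$ be the partition of $V\setminus\Sigma$ into the pieces and the parts of $\mathcal Q$ that are not large. Let $\varrho'$ be the distance in $G-\Sigma$ after contracting the parts of $\mathcal Q'$. Then $\varrho'\ge\dist_{\mathcal Q}$. Distinct pieces have $\varrho'$-distance at least $s_*$, since a shorter connection would contain an ear between distinct pieces.

\paragraph{Step 3: the steps.}
Put $W_j=\Hb_j\cup\Sigma$ for $0\le j\le J$, and $W_{J+1}=\Sigma$. These sets are $2r$-closed. We use the following clusters, omitting empty sets:
\[
\begin{array}{lll}
j\le J:&K\cap P\quad(K\in\mathcal K_j,\ P\in\mathcal Q'),&\varrho_j=\max\{\dist_{\mathcal P_j},\varrho'\},\\
j=J+1:&P\cap\Hb_J\quad(P\text{ a piece}),&\varrho_j=\varrho',\\
j=J+2:&\Sigma_T\quad(T\text{ large}),&\varrho_j=\dist_{\mathcal Q}.
\end{array}
\]
The diameter and separation conditions hold by construction; note that a set $K\in\mathcal K_j$ can only be split among pieces. Each ball of radius $s_*$ in $\dist_{\mathcal Q}$ has at most $(\log n)^{3s_*+3}\le e^{\sqrt{\log n}}$ vertices. This proves (i).

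For $j\le J+1$, no hub outside $W_{j-1}$ is adjacent to a cluster. So $\beta=\frac12$, and (ii) and (iii) hold with $\w_j=q\vv_{\min\{j,J\}}$.

In the last step, all hubs adjacent to $\Sigma_T$ lie in $T$, and their components in $G[\Hb\setminus\Sigma]$ lie in pieces. Thus $\log(1/\beta)=O((\log n)^{1/10})$, which gives (iii) for any $\w\le\log n$. Let $X_i$ be the set of vertices within distance $i$ of $\Sigma_T$ in $G[T]$. By (G4), subsets of $T$ of size $o(\log n)$ have volume $o(\log n)$. Since $|X_0|=o(\log n)$ and $|X_{i+1}|\le\vol(X_i)$, we have $\vol(X_i)=o(\log n)$ for each fixed $i$. The cost in (ii) is at most
\[
q\vol(X_0)+\vol(X_i)+2^{-i}\vol(T).
\]
Letting $n\to\infty$ and then $i\to\infty$ shows that we can take $\w_{J+2}=o(\log n)$.
\end{proof}

\section{Adding the hubs}

For a $2r$-closed set $W$ and $k\in\{0,2r\}$, let $\mathfrak I_k(W)$ be the class of instances $(U,\Li)$ with $U\cap W=\varnothing$ and
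\[
q-|\Li_v|\le k+|N(v)\cap W|\quad\text{for all }v\in U.
\]

\begin{theorem}[One step of the induction]\label{thm:step}
Consider a valid step from $W$ to $W'$ with metric $\varrho$ and parameters $(s,s',\w)$. Suppose that all instances in $\mathfrak I_{2r}(W)$ have correlation length at most $s$, and that all instances in $\mathfrak I_0(W)$ satisfy $\mathrm{LSI}(\lambda)$, where $\lambda\ge1$. Then all instances in $\mathfrak I_{2r}(W')$ have correlation length at most $s'$, and all instances in $\mathfrak I_0(W')$ satisfy $\mathrm{LSI}(\lambda')$ with
\[
\lambda'=\lambda^2\exp\bigl(O(\w+\sqrt{\log n})\bigr).
\]
\end{theorem}

The proof occupies the next three subsections. Put $\eta=10^{-4}$ and $R=s\lceil\log_2(\w/(\eta\beta))\rceil$, so that $s'\ge3R$. For a cluster $K$, let $B_K=\{v\notin W':\varrho(v,K)\le R\}$.

Given an instance in $\mathfrak I_k(W')$, we intersect all vertex sets with its set $U$. Let $\tau$ be the coloring of $U\cap W$, and let $\Pi=\EE[\,\cdot\mid\tau]$. Pinning $\tau$ gives an instance in $\mathfrak I_k(W)$. By Lemma~\ref{lem:shrink}, $\tau$ ranges over the full product of the sets of proper list colorings of the clusters. We write $\tau_{-K}$ for its restriction to the clusters other than $K$.

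The sets $B_K$ are disjoint and nonadjacent, so the projections $Q_K=I-P_{B_K}$ commute. For functions $f$ of $\tau$, define
\[
\D(f)=\sum_K\|Q_Kf\|^2,\qquad Lf=\Pi\sum_KQ_Kf.
\]

\subsection{Correlation decay}

\begin{lemma}[Bochner inequality for the clusters]\label{lem:cluster}
For an instance in $\mathfrak I_{2r}(W')$, the kernel of $L$ consists of the constants. For every function $f$ of $\tau$ and every family $\mathcal J$ of clusters,
\begin{align}
\Bigl\|(I-\Pi)\sum_{K\in\mathcal J}Q_Kf\Bigr\|^2&\le3\eta\D(f),\label{eq:leak}\\
\|Lf\|^2&\ge\frac12\D(f)+\sum_K\sum_{K'\ne K}\|Q_{K'}Q_Kf\|^2.\label{eq:cluster}
\end{align}
\end{lemma}
\begin{proof}
Fix $\tau_{-K}$ and two colorings of $K$. Each edge from $K$ to $U\setminus W$ forbids one color at its outer endpoint $v$. Pass from the first conditional measure to the second one edge at a time, first lifting the old prohibition and then imposing the new one. This takes at most $2\w$ changes, and all intermediate instances lie in $\mathfrak I_{2r}(W)$.

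Each change imposes or lifts a condition $\sigma_v\ne c$ of probability at least $\beta$, by Lemma~\ref{lem:shrink}. The vertex $v$ has distance at least $R$ from $U\setminus B_K$. By Lemma~\ref{lem:corr}(i), the change moves the law of the colors outside $B_K$ by at most $2^{-R/s}/(4\beta)\le\eta/(4\w)$ in total variation. The two laws are therefore within $\eta$ of each other.

For fixed $\tau_{-K}$, the operator $\Pi P_{B_K}$ is a reversible positive semidefinite Markov kernel on the colorings of $K$. We have shown that it contracts oscillations by a factor $\eta$. Hence $\Pi Q_K$ has spectrum in $\{0\}\cup[1-\eta,1]$ on functions of $\tau$, and its kernel consists of the functions of $\tau_{-K}$. This identifies the kernel of $L$. It also gives $\|\Pi Q_Kf\|^2\ge(1-\eta)\|Q_Kf\|^2$, that is, $\|(I-\Pi)Q_Kf\|^2\le\eta\|Q_Kf\|^2$.

Given $\tau$, the function $Q_Kf$ depends only on the colors in $N[B_K]$. These sets have pairwise distance at least $s'-2R-2\ge s$. Lemma~\ref{lem:corr}(ii), applied for each $\tau$, now proves \eqref{eq:leak}. Finally, commutation gives $\ip{Q_Kf}{Q_{K'}f}=\|Q_{K'}Q_Kf\|^2$. Expanding $\|\sum_KQ_Kf\|^2$ and subtracting \eqref{eq:leak} proves \eqref{eq:cluster}.
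\end{proof}

We deduce the first claim of Theorem~\ref{thm:step}. Let $F,F'$ be mean-zero unit vectors depending on sets $X,X'$ at distance at least $s'$. Lemma~\ref{lem:corr}(i), applied for each $\tau$, gives $|\ip{(I-\Pi)F}{F'}|\le\eta$.

By \eqref{eq:cluster}, $L$ has spectral gap at least $\frac12$. So there is a function $f$ of $\tau$ with $Lf=\Pi F$ and $\D(f)\le2$. Let $g_1$ be the sum of $Q_Kf$ over the clusters with $B_K\cap X=\varnothing$. Let $g_2$ be the sum over the other clusters, for which $B_K\cap X'=\varnothing$. Then
\[
\Pi g_1+\Pi g_2=\Pi F,\qquad \ip{g_1}F=\ip{g_2}{F'}=0,\qquad \ip{g_1}{g_2}\ge0.
\]
By \eqref{eq:leak}, $\|(I-\Pi)g_i\|\le\epsilon$ with $\epsilon=\sqrt{6\eta}$. Consequently
\[
\|\Pi g_1\|^2=\ip{\Pi g_1}F-\ip{\Pi g_1}{\Pi g_2}\le\epsilon+\epsilon^2,\qquad |\ip{\Pi g_2}{F'}|\le\epsilon.
\]
Altogether $|\ip F{F'}|\le\eta+\sqrt{\epsilon+\epsilon^2}+\epsilon<\frac12$, as required.

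\subsection{A log-Sobolev inequality for the cluster marginal}

\begin{lemma}\label{lem:marginal}
For an instance in $\mathfrak I_0(W')$, every function $f$ of $\tau$ satisfies
\[
\Ent(f^2)\le4e^{\sqrt{\log n}}(\log n)^3\,\D(f).
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:min} with $Y=W$, the form $\D$, and $\vartheta=\frac14e^{-\sqrt{\log n}}$. The closed restriction lies in $\mathfrak I_{2r}(W')$, so Lemma~\ref{lem:cluster} applies to it. With $g_K=Q_Kh$, part (i) gives
\[
\|Lh\|^2=\sum_K\Bigl(E_0\|g_K\|^2+\alpha\ip{g_K}{h\log h^2}\Bigr).
\]

Fix $K$. Let $p(\sigma)$ be the sum of $h^2$ over the colorings that agree with $\sigma$ outside $B_K$. Writing the conditional covariance as an average over pairs of such colorings, \eqref{eq:mvt} gives $\ip{g_K}{h\log h^2}\le\ip{g_K^2}{2+\log p}$.

Now partition the colorings into cells $C$ by pinning $N[B_K]$. Distinct colorings in one cell differ outside $B_K$, so $\sum_Cp\le1$. Each cell is a restriction with at most $1/(4\vartheta)$ further deleted vertices, and $g_K|_C$ is allowed. By \eqref{eq:shannon} and part (ii),
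\begin{align*}
E_0\|g_K\|^2+\alpha\ip{g_K}{h\log h^2}
&\le\sum_C\Bigl((E_0+2\alpha)\|g_K|_C\|^2-\alpha\Sh(g_K|_C)\Bigr)\\
&\le\Bigl(\frac14+2\alpha\Bigr)\|g_K\|^2+\sum_C\D(g_K|_C).
\end{align*}
The last sum equals $\sum_{K'\ne K}\|Q_{K'}g_K\|^2$, since the other sets $B_{K'}$ avoid $N[B_K]$. Summing over $K$ and comparing with \eqref{eq:cluster} gives $\frac12\D(h)\le(\frac14+2\alpha)\D(h)$. So $\D(h)=0$ and $h$ is constant. Part (iii) proves the lemma.
\end{proof}

\subsection{Comparison with single-site updates}

We now prove the second claim of Theorem~\ref{thm:step}. In this subsection, we normalize norms, energies and entropies by the uniform probability measure. A subscript $\tau$ denotes conditioning on $\tau$.

Take an instance in $\mathfrak I_0(W')$ and a function $F$. By continuity, we may assume that $F$ never vanishes. Let $f=(\Pi F^2)^{1/2}$. Then
\begin{equation}\label{eq:chain}
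\Ent(F^2)=\EE\Ent_\tau(F^2)+\Ent(f^2),\qquad \EE\Ent_\tau(F^2)\le\lambda\E(F).
\end{equation}
By Lemma~\ref{lem:marginal}, it suffices to show that $\D(f)\le e^{O(\w)}\lambda^2\E(F)$. Define
\[
\chi_K(\tau)=\max_B|\Cov_\tau(F^2,\one_B)|/f(\tau),
\]
where $B$ ranges over events determined by the colors on $N(K)\setminus W$.

\paragraph{One cluster.}
Fix $\tau_{-K}$. The cluster $K$ has at most $2^\w$ colorings. They are connected by single-vertex moves, since $G[K]$ is $r$-degenerate by \eqref{eq:sparse}. Suppose that $\tau,\tau'$ differ only on $K$, and let $B$ be the event that the colors outside $W$ are compatible with both. By Lemma~\ref{lem:shrink}, $\PP_\tau(B)\ge2^{-5\w}$. In particular, each coloring of $K$ has probability at least $2^{-6\w}$ given $\tau_{-K}$.

Now let $\tau'=\tau_{v\leftarrow c}$ with $v\in K$. Given $B$, the colors outside $W$ have the same law under $\tau$ and $\tau'$. Moreover,
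\[
\bigl|f(\tau)-\EE_\tau[F^2\mid B]^{1/2}\bigr|\le\frac{|\EE_\tau F^2-\EE_\tau[F^2\mid B]|}{f(\tau)}\le2^{5\w}\chi_K(\tau).
\]
The triangle inequality therefore gives
\[
|f(\tau)-f(\tau')|\le2^{5\w}\Bigl(\chi_K(\tau)+\chi_K(\tau')+\EE_\tau[(\nabla_{v,c}F)^2]^{1/2}\Bigr).
\]
Since $Q_K$ annihilates functions of $\tau_{-K}$, the quantity $\|Q_Kf\|^2$ is at most the expected squared oscillation of $f$ over the colorings of $K$. We bound this oscillation along a simple path of at most $2^\w$ moves, and use the lower bound $2^{-6\w}$. This yields
\begin{equation}\label{eq:sweep}
\|Q_Kf\|^2\le e^{O(\w)}\Bigl(\EE\chi_K^2+\sum_{v\in K}\E_v(F)\Bigr).
\end{equation}

\paragraph{Summing over clusters.}
Fix $\tau$, let $B^K$ attain $\chi_K(\tau)$, and put $\phi=\sum_Kx_K\one_{B^K}$ for a real vector $x$. The sets $N(K)\setminus W$ are disjoint and have size at most $\w$. Hence $\sum_{v,c}(\nabla_{v,c}\phi)^2\le q\w\sum_Kx_K^2$ pointwise. On the pinned instance, this gives $\E(e^{z\phi/2})\le\frac14z^2q\w(\sum_Kx_K^2)\EE_\tau e^{z\phi}$ for $z>0$. Herbst's argument with $\mathrm{LSI}(\lambda)$ then yields
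\[
\log\EE_\tau e^{\phi-\EE_\tau\phi}\le\frac{\lambda q\w}4\sum_Kx_K^2.
\]
By the variational formula for entropy,
\[
\sum_Kx_K\Cov_\tau(F^2,\one_{B^K})\le\Ent_\tau(F^2)+\frac{\lambda q\w}4f(\tau)^2\sum_Kx_K^2.
\]
Optimizing over $x$ gives $\sum_K\chi_K(\tau)^2\le\lambda q\w\Ent_\tau(F^2)$. Together with \eqref{eq:chain} and \eqref{eq:sweep}, this proves $\D(f)\le e^{O(\w)}\lambda^2\E(F)$ and completes the proof of Theorem~\ref{thm:step}.\qed

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume (G1)--(G4), and take the hierarchy from Theorem~\ref{thm:hierarchy}. Since $W_0\supseteq\Hb$, Corollary~\ref{cor:length} and Theorem~\ref{thm:bulk} supply the hypotheses of Theorem~\ref{thm:step} for the first step, with $\lambda_0=\theta^{-1}\log^3n$. The metrics are nonincreasing, so the conclusion of each step supplies the hypotheses of the next. The resulting constants satisfy
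\[
\log\lambda_j\le2\log\lambda_{j-1}+O(\w_j+\sqrt{\log n}).
\]
Thus $\lambda=\lambda_{J+2}$ satisfies $\log\lambda=O(2^J\sqrt{\log n}+\w_{J+2})=o(\log n)$.

The instance with $U=V$ and full lists lies in $\mathfrak I_0(\varnothing)$, and it is colorable by Lemma~\ref{lem:shrink}. Since $a_v\le q$, we conclude that
\[
\Ent_\mu(f^2)\le q\lambda\sum_v\EE_\mu\Var_v(f)=q\lambda n\ip f{(I-P_{\mathrm{GD}})f}_\mu,
\]
where the subscript $v$ denotes conditioning on all other colors. This is the asserted log-Sobolev inequality.

For $g\ge0$, we have $\Var_v(\sqrt g)\le\Ent_v(g)$. Convexity of entropy then gives
\[
\Ent_\mu(P_{\mathrm{GD}}g)\le\Ent_\mu(g)-\frac1n\sum_v\EE_\mu\Ent_v(g)\le\Bigl(1-\frac1{q\lambda n}\Bigr)\Ent_\mu(g).
\]
A point mass has relative entropy at most $n\log q$ with respect to $\mu$. By Pinsker's inequality,
\[
\tmix(\delta)\le\Bigl\lceil q\lambda n\log\frac{n\log q}{2\delta^2}\Bigr\rceil\le n^{1+o(1)}\bigl(1+\log(1/\delta)\bigr),
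\]
where the $o(1)$ depends only on $n$, $d$ and $q$.
\end{proof}

{\footnotesize
\begin{thebibliography}{99}
\bibitem{AC} D.~Achlioptas and A.~Coja-Oghlan. Algorithmic barriers from phase transitions. FOCS, 2008.
\bibitem{AF} M.~Anastos and A.~Frieze. On the connectivity threshold for colorings of random graphs and hypergraphs. arXiv:1803.05246, 2018.
\bibitem{BL} Y.~Bilu and N.~Linial. Lifts, discrepancy and nearly optimal spectral gap. \emph{Combinatorica} 26, 2006.
\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{BCDP} A.-S.~Boudou, P.~Caputo, P.~Dai Pra and G.~Posta. Spectral gap estimates for interacting particle systems via a Bochner-type identity. \emph{J. Funct. Anal.} 232, 2006.
\bibitem{Bra} R.~C.~Bradley. On the spectral density and asymptotic normality of weakly dependent random fields. \emph{J. Theoret. Probab.} 5, 1992.
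\bibitem{CCCYZ} X.~Chen, Z.~Chen, Z.~Chen, Y.~Yin and X.~Zhang. Rapid mixing on random regular graphs beyond uniqueness. FOCS, 2025.
\bibitem{CL} X.~Chen and K.~Liu. A spectral local-to-global principle for spin systems on graphs with girth at least five. arXiv:2608.25491, 2026.
\bibitem{CLV} Z.~Chen, K.~Liu and E.~Vigoda. Optimal mixing of Glauber dynamics: entropy factorization via high-dimensional expansion. STOC, 2021.
\bibitem{CT} J.-M.~Combes and L.~Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Comm. Math. Phys.} 34, 1973.
\bibitem{DR} D.~Dubhashi and D.~Ranjan. Balls and bins: a study in negative dependence. \emph{Random Structures Algorithms} 13, 1998.
\bibitem{DFFV} M.~Dyer, A.~Flaxman, A.~Frieze and E.~Vigoda. Randomly coloring sparse random graphs with fewer colors than the maximum degree. \emph{Random Structures Algorithms} 29, 2006.
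\bibitem{Eft} C.~Efthymiou. MCMC sampling colourings and independent sets of $G(n,d/n)$ near uniqueness threshold. SODA, 2014.
\bibitem{EHSV} C.~Efthymiou, T.~Hayes, D.~\v Stefankovi\v c and E.~Vigoda. Sampling random colorings of sparse random graphs. SODA, 2018.
\bibitem{FO} U.~Feige and E.~Ofek. Spectral techniques applied to sparse random graphs. \emph{Random Structures Algorithms} 27, 2005.
\bibitem{Fin} H.~Finner. A generalization of H\"older's inequality and some probability inequalities. \emph{Ann. Probab.} 20, 1992.
\bibitem{FS} J.~Fr\"ohlich and T.~Spencer. Absence of diffusion in the Anderson tight binding model for large disorder or low energy. \emph{Comm. Math. Phys.} 88, 1983.
\bibitem{GZ} A.~Galanis and X.~Zhang. Sampling colourings of $G(n,d/n)$ down to non-reconstruction. arXiv:2611.40185, 2026.
\bibitem{GJM} A.~G\"obel, M.~Jenssen, M.~Michelen, M.~Pappik, W.~Perkins and L.~Schiller. A simple proof of rapid mixing on random regular graphs beyond uniqueness. arXiv:2606.27545, 2026.
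\bibitem{Haq} A.~Haqi. Sampling line-graph colorings with constant extra colors. arXiv:2609.27440, 2026.
\bibitem{Jer} M.~Jerrum. A very simple algorithm for estimating the number of $k$-colorings of a low-degree graph. \emph{Random Structures Algorithms} 7, 1995.
\bibitem{LY} Z.~Li and K.~Yang. Rapid mixing for sampling colorings of random graphs up to tree uniqueness threshold. arXiv:2610.25391, 2026.
\bibitem{Miz} C.~Mizgerd. The Glauber dynamics mixes rapidly on $(\Delta+2)$-colorings. arXiv:2612.51126.
\bibitem{Mol} M.~Molloy. The list chromatic number of graphs with small clique number. \emph{J. Combin. Theory Ser. B} 134, 2019.
\bibitem{MS} E.~Mossel and A.~Sly. Gibbs rapidly samples colorings of $G(n,d/n)$. \emph{Probab. Theory Related Fields} 148, 2010.
\bibitem{OR} F.~Otto and M.~Reznikoff. A new criterion for the logarithmic Sobolev inequality and two applications. \emph{J. Funct. Anal.} 243, 2007.
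\bibitem{Rot} O.~Rothaus. Logarithmic Sobolev inequalities and the spectrum of Schr\"odinger operators. \emph{J. Funct. Anal.} 42, 1981.
\bibitem{SY} J.~Salez and P.~Youssef. Intrinsic regularity in the discrete log-Sobolev inequalities. Preprint, 2025.
\bibitem{Sch} L.~Schiller. Sampling colorings on $G(n,d/n)$ via Glauber dynamics. Preprint, 2026. See also the extended version, arXiv:2611.12444.
\end{thebibliography}}

\end{document}
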